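# On pointwise and uniform Hoeffding inequalities with a random metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** For martingales, Hoeffding's inequality comes with a random metric: each fixed increment of a process is sub-Gaussian on the event that a random distance is small. We determine which uniform inequalities follow from this pointwise inequality alone. For any finite family of indices and metrics, the worst-case expected maximum is, up to universal constants, the value of the best single majorizing measure for the whole family. For linear processes, the exact order is given instead by the method of mixtures. Our main result concerns linear processes indexed by symmetric convex bodies. The entropy in the *observed* metric can be used, with a dimension-free constant, if and only if the dual norms embed in $L_{1/2}$ with bounded distortion. As an application, least squares over a zonoid attains the rate given by the entropy of the observed design, in auto-regression with conditionally sub-Gaussian errors. The converse statements concern all processes that obey the pointwise inequality, and not martingales in particular.

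## 1 Introduction

Consider a process $\{Z_\theta:\theta\in\Theta\}$ and a random pseudo-metric $D$ on $\Theta$. We say that the *pointwise inequality* holds if, for all $\theta,\vartheta\in\Theta$ and $a,d>0$,

$$\mathbf P(Z_\theta-Z_\vartheta\ge a\text{ and }D(\theta,\vartheta)\le d)\le\exp\Big[-\frac{a^2}{2d^2}\Big].\tag{1.1}$$

Van de Geer [20] established (1.1) for martingales with predictable bounds, and for sums of sub-Gaussian martingale differences with predictable weights. She derived a uniform inequality under a partitioning entropy condition. This asks that $\Theta$ be cut, before the data are seen, into cells that are small for $D$ on an event of large probability. In regression with a fixed design no such device is needed, since one can take the entropy of the design at hand.

This leaves two questions. What is the weakest condition under which (1.1) gives a uniform inequality? And when may one simply use the entropy in the observed metric?

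For a non-random metric, the first question has a classical answer.

**Definition 1.1.** *Let $B_D(\theta,\delta)$ be the closed ball of radius $\delta$ around $\theta$. For a probability measure $\mu$ on $\Theta$, put*

$$I_\mu(\theta,D,d)=\int_0^d\Big(\log\frac{e}{\mu(B_D(\theta,\delta))}\Big)^{1/2}d\delta .$$

**Theorem 1.2.** (Talagrand [18], [19].) *Let $\Theta$ be finite, $\theta_0\in\Theta$, and let $D$ be non-random with diameter $\Delta$. The supremum of $\mathbf E\max_\theta(Z_\theta-Z_{\theta_0})$ over all processes satisfying (1.1) is, up to universal constants, $\inf_\mu\max_\theta I_\mu(\theta,D,\Delta)$.*

Section 2 extends this theorem to random metrics. The measure has to be chosen before the metric, and nothing more is required. Section 3 treats linear processes, for which chaining is no longer sharp but the method of mixtures is. Section 4 answers the second question for linear processes indexed by a symmetric convex body. The answer is a property of the dual norm, namely that it embeds in $L_{1/2}$. Section 5 applies this to auto-regression.

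Upper bounds with random metrics have been studied at length. For martingales, there are sequential covering numbers (Rakhlin, Sridharan and Tewari [17]), as well as sequential majorizing measures and fractional covers (Block, Dagan and Rakhlin [7]). For ellipsoids, a Gaussian mixture gives a bound in terms of the observed log-determinant ([10], [1]). Chen, Qian, Rakhlin and Zhivotovskiy [9] study when its regularization can be dropped. Foster, Rakhlin and Sridharan [12] obtain bounds by the observed Rademacher average in UMD spaces, without localization. The lower bounds by majorizing measures that we know of, including the recent ones in [15] and [21], concern a single non-random metric.

Our upper bounds apply to all martingales satisfying (1.1). Our lower bounds describe what can be deduced from (1.1), and the extremal processes need not be martingales. Example 4.4 shows that this makes a real difference.

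Throughout, $C$ is a universal constant that may change from line to line, $\varepsilon$ is a random sign independent of everything else, and $\xi$ is a standard Gaussian vector.

## 2 A majorizing measure theorem for random metrics

Let $\Theta$ be a measurable space with measurable singletons, let $Z$ and $D$ be jointly measurable, and fix $\theta_0\in\Theta$. The upper bound follows from the argument of Garsia, Rodemich and Rumsey [13], which is not disturbed by the randomness of $D$.

**Lemma 2.1.** *Assume (1.1). Let $T\subset\Theta$ be countable and let $\mu$ be non-random. For all $b,d,t>0$,*

$$\mathbf P\big(Z_\theta-Z_{\theta_0}\ge C(b+d\sqrt t),\ D(\theta,\theta_0)\le d\text{ and }I_\mu(\theta,D,d)\le b\text{ for some }\theta\in T\big)\le e^{-t}.$$

*Proof.* Put $Y(s,s',r)=\exp[(Z_s-Z_{s'})^2/(4r^2)]\,1\{D(s,s')\le r\}$. By (1.1), $\mathbf P(Y>u)\le2u^{-2}$ for $u\geq 1$, so $\mathbf EY\le3$. Let $\nu=(\mu+\delta_{\theta_0})/2$, $r_k=3d2^{-k}$ and

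$$\Xi=\sum_{k\ge0}2^{-k}\iint Y(s,s',r_k)\,d\nu(s)\,d\nu(s').$$

Then $\Xi\le6e^t$ with probability at least $1-e^{-t}$.

Take $\theta$ with $D(\theta,\theta_0)\le d$ and $I_\mu(\theta,D,d)\le b$. Put $m_k=\mu(B_D(\theta,2^{-k}d))$, so that $\sum_kr_k\log^{1/2}(e/m_k)\le6b$. Let $A_k$ be the $\nu$-average of $Z$ over this ball, and let $A_{-1}=Z_{\theta_0}$. Jensen's inequality gives

$$|A_k-A_{k-1}|\le2r_k\log^{1/2}(2^{k+2}\Xi/m_k^2),\qquad k\ge0.$$

On $\{\Xi\le6e^t\}$, the sum over $k$ is less than $C(b+d\sqrt t)$.

Finally, $\Xi_\theta=\sum_k2^{-k}\int Y(\theta,s,r_k)\,d\nu(s)$ is a.s. finite for all $\theta\in T$. Hence $|Z_\theta-A_k|\le2r_k\log^{1/2}(2^{k+1}\Xi_\theta/m_k)\to0$. □

Now let $\mathcal K$ be a finite family of pairs $(\theta,D)$. It lists the possible metrics and, for each of them, the indices over which we maximize. These may for instance lie in a $D$-ball around $\theta_0$. Assume that $\Delta=\max_{\mathcal K}D(\theta,\theta_0)$ is positive, and define

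$$S(\mathcal K)=\sup\mathbf E\max_{\theta:(\theta,D)\in\mathcal K}(Z_\theta-Z_{\theta_0})_+,\qquad\gamma(\mathcal K)=\inf_\mu\max_{(\theta,D)\in\mathcal K}I_\mu(\theta,D,\Delta).$$

The supremum is over all $(Z,D)$ satisfying (1.1) in which $D$ takes its values among the metrics of $\mathcal K$.

**Theorem 2.2.** *For every finite family $\mathcal K$,*

$$\gamma(\mathcal K)/C\le S(\mathcal K)\le C\gamma(\mathcal K).$$

*Proof.* The upper bound follows from Lemma 2.1, because $\gamma(\mathcal K)\ge\Delta$. The process $Z_s=\varepsilon D(s,\theta_0)$, with $D$ fixed, shows that $S(\mathcal K)\ge\Delta/2$.

Choose $J\ge1$ with $2^J\ge\log|\mathcal K|$, and put $\eta=2^{-J}\Delta$. Consider a random pair $(\theta,D)\in\mathcal K$ together with random radii $r_1,\dots,r_J\in\{0,\eta,2\eta,\dots,\Delta\}$. Let $v$ be the maximum of $\mathbf E\sum_j2^{j/2}r_j$ over all joint laws such that

$$\mathbf P(D(\theta,s)<r_j)\le\exp[-2^j]\quad\text{for all }s\in\Theta\text{ and all }j.\tag{2.1}$$

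This is a feasible linear program on a finite sample space, so it has finitely many distinct constraints. We obtain a process from its solution and a measure from its dual.

*The process.* Under an optimal law, put

$$f_s=\sum_j2^{j/2}(r_j-D(\theta,s))_+,\qquad G_s=\sum_j2^{j/2}1\{D(\theta,s)<r_j\}.$$

Then $|f_s-f_{s'}|\le D(s,s')\max(G_s,G_{s'})$. Since $G_s$ is at most four times its largest term, (2.1) gives $\mathbf P(G_s\ge u)\le2\exp[-u^2/16]$. It also gives $\mathbf EG_s\le1$. For $Z=\varepsilon f/6$ and $u=a/d$, the left side of (1.1) is therefore at most

$$\tfrac12\min(1,4\exp[-9u^2/4])\le\exp[-u^2/2].$$

Moreover $\mathbf Ef_\theta=v$ and $f_{\theta_0}\le\Delta G_{\theta_0}$. Thus $S(\mathcal K)\ge(v-\Delta)/12$, and $\bar v=v+\Delta\le CS(\mathcal K)$.

*The measure.* By duality, there are finitely supported measures $\nu_j$ on $\Theta$ with

$$\sum_je^{-2^j}\nu_j(\Theta)+\max_{(\theta,D),\,r}\sum_j\Big(2^{j/2}r_j-\nu_j\{s:D(\theta,s)<r_j\}\Big)=v.$$

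Both terms are non-negative. So there is a probability measure

$$\mu\ge\sum_j2^{-j}e^{-2^j}\nu_j/\bar v+2^{-J}\mu_0,$$

where $\mu_0$ is uniform on the indices occurring in $\mathcal K$.

Fix $(\theta,D)\in\mathcal K$. Let $r_j$ now be the largest grid point with $\nu_j\{s:D(\theta,s)<r_j\}\le2^{-j}\bar v$. Then $\sum_j2^{j/2}r_j\le2\bar v$. If $r_j+\eta\le\delta\le\Delta$, we have

$$\mu(B_D(\theta,\delta))\ge4^{-j}e^{-2^j}\ge\exp[-2^{j+1}].$$

Every ball around $\theta$ has mass at least $\exp[-2^{J+1}]$, because of $\mu_0$. Considering the first $j$ with $r_j+\eta\le\delta$, if there is one, we find

$$\Big(\log\frac e{\mu(B_D(\theta,\delta))}\Big)^{1/2}\le C\Big(1+\sum_j2^{j/2}1\{\delta<r_j+\eta\}\Big).$$

Integration over $\delta$ gives $\gamma(\mathcal K)\le C\bar v$. □

The corresponding notion of entropy is the *fractional entropy*

$$H^*(\delta)=\inf_\mu\max_{(\theta,D)\in\mathcal K}\log\frac1{\mu(B_D(\theta,\delta))}.$$

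Related quantities occur in [5] and [7]. Taking $\mu$ uniform on a non-random net shows that $H^*$ is at most the partitioning entropy. Mixing nearly optimal measures for $\delta=2^{-k}\Delta$, with weights $2^{-k}$, gives

$$\gamma(\mathcal K)\le C\int_0^\Delta(1+H^*(\delta))^{1/2}d\delta.\tag{2.2}$$

## 3 Weighted sums and the method of mixtures

For weighted sums $\sum_i\langle\theta,x_i\rangle W_i$, the process is linear in $\theta$, and the metric is Euclidean with matrix $\sum_ix_ix_i'$. We therefore take a random vector $Z\in\mathbf R^N$ and a random positive semi-definite matrix $V$, and write $|\theta|_V^2=\theta'V\theta$. The pointwise inequality becomes

$$\mathbf P(\langle\theta,Z\rangle\ge a\text{ and }|\theta|_V\le d)\le\exp\Big[-\frac{a^2}{2d^2}\Big],\qquad\theta\in\mathbf R^N,\ a,d>0.\tag{3.1}$$

Call $(Z,V)$ *canonical* if $\mathbf E\exp[\langle\lambda,Z\rangle-|\lambda|_V^2/2]\le8$ for all $\lambda$. Apart from the constant 8, this is the assumption used in [10].

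**Lemma 3.1.** *If $(Z,V)$ satisfies (3.1), then $(Z/2,V)$ is canonical. If $(Z,V)$ is canonical, then $(\varepsilon Z/3,V)$ satisfies (3.1).*

*Proof.* Under (3.1), splitting according to $k-1\le|\theta|_V^2<k$ gives

$$\mathbf E\exp[\langle\theta,Z\rangle-2|\theta|_V^2]\le\sum_{k\ge1}e^{-2(k-1)}(1+\sqrt{2\pi k}\,e^{k/2})<8.$$

Take $\theta=\lambda/2$. For the second statement, put $u=a/d$. The random sign and Chernoff's bound show that the probability in (3.1) is at most $\min(\frac12,8e^{-9u^2/2})\le e^{-u^2/2}$. □

For a probability measure $\pi$ on $\mathbf R^N$, define the mixture

$$F_\pi(z,V)=\int\exp[\langle\lambda,z\rangle-|\lambda|_V^2/2]\,d\pi(\lambda).$$

A canonical pair has $\mathbf EF_\pi(Z,V)\le8$. The next lemma shows that there is no other obstruction. It is a separation argument of a familiar kind (compare [14]).

**Lemma 3.2.** *Let $A$ be a closed set of pairs $(z,V)$ on which $V$ is bounded. Suppose that no canonical pair takes all its values in $A$. Then $F_\pi\ge8$ on $A$, for some probability measure $\pi$ having all exponential moments.*

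*Proof.* Put $f^\eta_\lambda(z,V)=\exp[\langle\lambda,z\rangle-|\lambda|_V^2/2-\eta|\lambda|^2]$. We claim that, for some $\eta>0$, every probability measure $Q$ on $A$ has $\sup_\lambda\int f^\eta_\lambda\,dQ>8$. If not, take counterexamples $Q_\eta$ with $\eta\downarrow0$. They are tight, as one sees by letting $\pm\lambda$ run through the coordinate vectors. By Fatou's lemma, a weak limit is the law of a canonical pair with values in $A$, which is excluded.

Fix such an $\eta$ and a finite set $A_0\subset A$. By separation in $\mathbf R^{A_0}$, some convex combination of the functions $f_\lambda^\eta$ is at least 8 on $A_0$. For fixed $(z,V)$, the function $\lambda\mapsto f^\eta_\lambda(z,V)$ is continuous and vanishes at infinity. The sub-probability measures are vaguely compact, so one of them, say $\tilde\pi$, satisfies $\int f^\eta_\lambda\,d\tilde\pi(\lambda)\ge8$ on all of $A$. Take $d\pi=e^{-\eta|\lambda|^2}d\tilde\pi$, and put the missing mass at the origin. □

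Let $\mathcal K$ be a finite family of pairs $(\theta,V)$. We keep the notation of Section 2, with $\Theta=\mathbf R^N$ and $\theta_0=0$. Let $S_0(\mathcal K)$ be defined as $S(\mathcal K)$, but with the supremum restricted to linear processes.

Let $M(\mathcal K)$ be the infimum of the numbers $s>0$ for which some probability measure $\pi$ has the following property. For each $(\theta,V)\in\mathcal K$, there is a probability measure $\rho$ with

$$\theta=s\int\lambda\,d\rho,\qquad\frac12\int|\lambda|_V^2\,d\rho+\mathrm{KL}(\rho|\pi)\le3.\tag{3.2}$$

Here KL is the Kullback–Leibler divergence.

**Theorem 3.3.** *For every finite family $\mathcal K$, we have $M(\mathcal K)/C\le S_0(\mathcal K)\le CM(\mathcal K)$. Moreover,*

$$\frac1C\sup_{\delta\le\Delta}\delta(1+H^*(\delta))^{1/2}\le S_0(\mathcal K)\le C\int_0^\Delta(1+H^*(\delta))^{1/2}d\delta.\tag{3.3}$$

*Proof.* The bound $S_0\le CM$ is the usual PAC-Bayesian argument [8]. By (3.2) and the Gibbs variational inequality,

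$$\langle\theta,Z\rangle/(2s)\le3+\log F_\pi(Z/2,V).$$

Under (3.1), Lemma 3.1 gives $\mathbf E\log_+F_\pi(Z/2,V)\le\log9$.

For the converse, take $s>6S_0(\mathcal K)$. Let $A$ consist of the pairs $(z,V)$ such that $\langle\theta,z\rangle\ge s$ for some $\theta$ with $(\theta,V)\in\mathcal K$. By Lemma 3.1, a canonical pair with values in $A$ would give $S_0(\mathcal K)\ge s/6$. So Lemma 3.2 applies. Let $\pi$ be the average of the measure it provides, the point mass at 0, and $\mathcal N(0,I)$.

Fix $(\theta,V)\in\mathcal K$ and put $\Lambda(z)=\log F_\pi(z,V)$. This function is smooth and convex, and tends to infinity with $|z|$. It satisfies $\Lambda(0)\le0$ and $\Lambda\ge-\log3$. Moreover, $\Lambda(z)\ge\log3$ when $\langle\theta,z\rangle\ge s$. By convexity, $\langle\theta,z\rangle/s\le\Lambda(z)+3$ for all $z$. Hence

$$\Lambda(z)-\langle\theta,z\rangle/(2s)\ge(\Lambda(z)-3)/2\ge-3,$$

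and the left side attains its minimum, at $z^*$ say. Let $d\rho$ be proportional to $\exp[\langle\lambda,z^*\rangle-|\lambda|_V^2/2]\,d\pi$. Its mean is $\nabla\Lambda(z^*)=\theta/(2s)$, and

$$\frac12\int|\lambda|_V^2\,d\rho+\mathrm{KL}(\rho|\pi)=\langle\theta,z^*\rangle/(2s)-\Lambda(z^*)\le3.$$

Thus $M(\mathcal K)\le2s$.

The upper bound in (3.3) follows from Theorem 2.2 and (2.2). For the lower bound we use Maurey's empirical method [16]. Assume (3.2), which implies $\Delta^2\le6s^2$. Let $m=\lceil12s^2/\delta^2\rceil$, and let $\mu$ be the law of $\frac sm\sum_{i\le m}\lambda_i$ under $\pi^{\otimes m}$.

Under $\rho^{\otimes m}$, this average lies in the ball $B=\{\vartheta:|\vartheta-\theta|_V\le\delta\}$ with probability at least $\frac12$, by Chebyshev's inequality. Hence

$$3m\ge\mathrm{KL}(\rho^{\otimes m}|\pi^{\otimes m})\ge\tfrac12\log(1/\mu(B))-\log2.$$

So $1+H^*(\delta)\le Cs^2/\delta^2$ for $\delta\le\Delta$. □

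For a single matrix $V$, Gaussian vectors show that $S_0$ and $\gamma$ are of the same order [18]. For a random matrix this fails.

**Example 3.4.** Let $\mathcal K$ consist of the pairs $(\theta,\theta\theta'+I/N)$ with $\theta\in\{\pm N^{-1/2}\}^N$. The choice $\pi=\mathcal N(0,I)$, $\rho=\mathcal N(\theta,I)$ gives $M(\mathcal K)\le1$.

Now let $N^{-1/2}\le\delta\le\frac12$. If $|\lambda-\theta|_V\le\delta$, then $\langle\lambda,\theta\rangle\ge\frac12$ and $|\lambda|\le2\delta\sqrt N$. For fixed $\lambda$ and uniformly distributed $\theta$, this has probability at most $\exp[-1/(32\delta^2)]$, by Hoeffding's inequality. Since $x\mapsto\log^{1/2}(e/x)$ is convex and decreasing on $(0,1]$, averaging over $\theta$ gives

$$\gamma(\mathcal K)\ge32^{-1/2}\log(\sqrt N/2).$$

## 4 The observed entropy

Let $\Theta\subset\mathbf R^N$ be a symmetric convex body, with dual norm $\|z\|=\max_{\theta\in\Theta}\langle\theta,z\rangle$. Let $H_V(\delta)$ be the logarithm of the least number of $|\cdot|_V$-balls of radius $\delta$ that cover $\Theta$. Put

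$$J_V(d)=\int_0^d(1+H_V(\delta))^{1/2}d\delta.$$

This is the ordinary entropy integral, computed after $V$ has been observed.

Let $\kappa(\Theta)$ be the distortion with which $\|\cdot\|$ embeds in $L_{1/2}$. That is, it is the infimum of the numbers $\kappa$ such that, for some measure $\nu$,

$$\|z\|^{1/2}\le\int|\langle\lambda,z\rangle|^{1/2}d\nu(\lambda)\le(\kappa\|z\|)^{1/2}\quad\text{for all }z.$$

By discretization, finitely supported measures give the same infimum.

**Theorem 4.1.** (i) *There is a universal constant $C$ such that, with $c_0=C\kappa(\Theta)$, every pair $(Z,V)$ satisfying (3.1) obeys, for all $a,d>0$,*

$$\mathbf P\big(\langle\theta,Z\rangle\ge a,\ |\theta|_V\le d\text{ and }c_0J_V(d)\le a\text{ for some }\theta\in\Theta\big)\le\exp\Big[-\frac{a^2}{Cd^2}\Big].\tag{4.1}$$

(ii) *Conversely, let $c_0\ge1$. Suppose that the left side of (4.1) is less than one for all pairs satisfying (3.1) and all $a,d>0$. Then $\kappa(\Theta)\le\exp[Cc_0^2]$.*

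Thus, for any collection of bodies, (4.1) follows from (3.1) with a common constant if and only if $\kappa$ is bounded on the collection. We do not determine the exact dependence of $c_0$ on $\kappa$.

If $\Theta$ is a zonoid, that is, a limit of sums of segments, then $\|\cdot\|$ is an $L_1$ norm. Multiplying by independent Cauchy variables shows that $\kappa(\Theta)=1$. Boxes, ellipsoids and $\ell_q$ balls with $q\ge2$ are zonoids. For Banach spaces, embeddability in $L_{1/2}$ is a classical condition, equivalent to uniform embeddability in Hilbert space ([2], [6]).

For part (i), we mix with a stable law. The quantity $\Gamma(V)$ below takes the place of the log-determinant that a Gaussian mixture would produce.

**Lemma 4.2.** *Let $e_1,\dots,e_m\in\mathbf R^N$, and put*

$$q(z)=\sum_j|\langle e_j,z\rangle|^{1/2},\qquad\Gamma(V)=-\log\mathbf E_\xi\exp[-q(V^{1/2}\xi)].$$

*There is a probability measure $\pi$ such that, for all $z$ and $V$,*

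$$\min_h\big\{q(z-V^{1/2}h)+|h|^2\big\}\le C\big(\Gamma(V)+\log_+F_\pi(z,V)\big).$$

*Proof.* Let $a_1,\dots,a_m$ be independent positive stable variables with $\mathbf E\exp[-a_jy^2/2]=\exp[-|y|^{1/2}]$. Their Lévy measure is $k_0u^{-5/4}du$ for a universal $k_0$. Hence, for $f\ge0$,

$$\mathbf E\,a_jf(a_j)=k_0\int_0^\infty u^{-1/4}\,\mathbf Ef(a_j+u)\,du,\tag{4.2}$$

as one checks by Laplace transforms. Let $\pi$ be the law of $\sum_j\sqrt{a_j}\,g_je_j$, where the $g_j$ are independent standard Gaussian variables.

Fix $z$ and $V$. Write $y_j=\langle e_j,z\rangle$, $b_j=V^{1/2}e_j$ and $B=\sum_ja_jb_jb_j'$. Define

$$w=\det(I+B)^{-1/2},\qquad Q=\min_h\Big\{\sum_ja_j(y_j-\langle b_j,h\rangle)^2+|h|^2\Big\}.$$

Integrating out the $g_j$ gives $F_\pi(z,V)=\mathbf E\,we^{Q/2}$. Also, $w=\mathbf E_\xi\exp[-\xi'B\xi/2]$, so that $\mathbf Ew=e^{-\Gamma}$ with $\Gamma=\Gamma(V)$. Let $\tilde{\mathbf E}$ denote expectation under the law with density $we^\Gamma$. Jensen's inequality gives

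$$\tilde{\mathbf E}Q\le2\Gamma+2\log F_\pi(z,V),\qquad\tilde{\mathbf E}\log(1/w)\le\Gamma.\tag{4.3}$$

Let $\hat h$ be the minimizer in $Q$. Put $r_j=y_j-\langle b_j,\hat h\rangle$ and $v_j=b_j'(I+B)^{-1}b_j$. Then $Q=\sum_ja_jr_j^2+|\hat h|^2$, and

$$\sum_ja_jv_j=\operatorname{tr}B(I+B)^{-1}\le2\log(1/w).\tag{4.4}$$

Suppose that $a_j$ is increased by $u$. By the Sherman–Morrison formula, $r_j$ and $v_j$ are both divided by $1+uv_j$, while $w$ is divided by $(1+uv_j)^{1/2}$. So (4.2) yields

$$\tilde{\mathbf E}\,a_jr_j^2=k_0\tilde{\mathbf E}\int_0^\infty\frac{r_j^2u^{-1/4}}{(1+uv_j)^{5/2}}\,du=k_1\tilde{\mathbf E}\,r_j^2v_j^{-3/4},$$

$$\tilde{\mathbf E}\,a_jv_j=k_0\tilde{\mathbf E}\int_0^\infty\frac{v_ju^{-1/4}}{(1+uv_j)^{3/2}}\,du=k_2\tilde{\mathbf E}\,v_j^{1/4}.$$

Here $k_1,k_2>0$ are universal, and $0\cdot\infty=0$. Distinguishing $r^2\le v$ from $r^2>v$, we see that $|r|^{1/2}\le v^{1/4}+r^2v^{-3/4}$. Therefore

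$$\tilde{\mathbf E}\Big(\sum_j|r_j|^{1/2}+|\hat h|^2\Big)\le C\,\tilde{\mathbf E}\Big(Q+\sum_ja_jv_j\Big).$$

Since $\sum_j|r_j|^{1/2}=q(z-V^{1/2}\hat h)$, the lemma follows from (4.3) and (4.4). □

To bound $\Gamma(V)$ by the entropy, we use the duality theorem of Artstein, Milman and Szarek [4]. Let $N(K,K')$ be the least number of translates of $K'$ covering $K$, and let $U$ be the Euclidean unit ball. The theorem provides universal $\alpha,\beta>0$ such that

$$N(U,\alpha^{-1}K^\circ)\le N(K,U)^\beta$$

for every symmetric convex body $K$ with polar $K^\circ$.

**Lemma 4.3.** *For every fixed $V$ and $d>0$,*

$$\mathbf P\big(\|V^{1/2}\xi\|\le CJ_V(d)\big)\ge\tfrac12\exp[-\beta H_V(d)].$$

*Proof.* We work in the range of $V$. Let $K=V^{1/2}\Theta$, whose support function is $h_K(x)=\|V^{1/2}x\|$. Dudley's bound [11] gives $\mathbf Eh_{K\cap dU}(\xi)\le CJ_V(d)$. Moreover,

$$h_{K\cap dU}(x)=\min_y\{h_K(x-y)+d|y|\}.$$

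So with probability at least $\frac12$, the vector $\xi$ lies in $2CJ_V(d)(K^\circ+U/d)$. By the duality theorem, $U/d$ is covered by $\exp[\beta H_V(d)]$ translates of $\alpha^{-1}K^\circ$. Hence some translate of $2C(1+\alpha^{-1})J_V(d)K^\circ$ has Gaussian measure at least $\frac12\exp[-\beta H_V(d)]$. By Anderson's inequality [3], so has the centered set. □

*Proof of Theorem 4.1 (i).* Write $\kappa=\kappa(\Theta)\ge1$, $c_0=C_0\kappa$, $k=a^2/d^2$ and $b=a/k^2$. Choose $q$ as in Lemma 4.2, with

$$(\|z\|/b)^{1/2}\le q(z)\le(2\kappa\|z\|/b)^{1/2},$$

and let $\pi$ be the corresponding measure. Let $\tau>0$ be a small universal constant.

On the event in (4.1) we have $J_V(d)\le a/(C_0\kappa)$, and so $1+H_V(d)\le k/C_0^2$. Lemma 4.3 gives

$$\Gamma(V)\le\log2+\beta H_V(d)+(2C\kappa J_V(d)/b)^{1/2}\le\tau k,$$

provided that $C_0$ is large enough in terms of $\tau$.

Suppose that also $F_\pi(Z/2,V)\le e^{\tau k}$. By Lemma 4.2, some $h$ satisfies $q(Z/2-V^{1/2}h)+|h|^2\le2C\tau k$. For $\theta\in\Theta$ with $|\theta|_V\le d$, it follows that

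$$\langle\theta,Z\rangle/2\le\|Z/2-V^{1/2}h\|+d|h|\le a\big((2C\tau)^2+(2C\tau)^{1/2}\big)<a/2,$$

when $\tau$ is small enough. This is impossible on the event in (4.1).

By Lemma 3.1 and Markov's inequality, that event thus has probability at most $8e^{-\tau k}$. It is empty unless $k\ge C_0^2$, in which case $8e^{-\tau k}\le e^{-\tau k/2}$ for large $C_0$. □

*Proof of Theorem 4.1 (ii).* Define

$$L(V)=\inf\Big\{\sum_i\|x_i\|:\ V\preceq\sum_ix_ix_i'\Big\},$$

the sums being finite. The function $L$ is monotone and subadditive, with $L(t^2V)=|t|L(V)$ and $L(zz')\le\|z\|$. It is therefore continuous. Also $|\theta|_V\le L(V)$ for $\theta\in\Theta$, so its sublevel sets are compact.

*Step 1. If $L(V)\le1$, then $J_V(1)\le C_1$ for a universal $C_1\ge1$.* Take $V\preceq\sum_ix_ix_i'$ with $\sigma_i=\|x_i\|$ and $\sum_i\sigma_i\le2$. Round each $\langle\theta,x_i\rangle$ towards zero, to a multiple of $2^{-j}$. This splits $\Theta$ into at most $e^{H_j}$ sets of $|\cdot|_V$-diameter at most $2\delta_j$, where

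$$\delta_j^2=\sum_i\min(\sigma_i,2^{-j})^2,\qquad H_j=\sum_{i:\sigma_i\ge2^{-j}}\log(3\sigma_i2^j).$$

Since $H_{-2}=0$, summing geometric series for each $i$ gives

$$\int_0^\infty H_V^{1/2}(\delta)\,d\delta\le\sum_{j\ge-1}2\delta_{j-1}H_j^{1/2}\le\sum_{j\ge-1}\big(2^j\delta_{j-1}^2+2^{-j}H_j\big)\le C\sum_i\sigma_i.$$

*Step 2. A mixture.* Put $s=3C_1c_0$ and $A=\{(z,V):\|z\|\ge s,\ L(V)\le1\}$. Suppose that a canonical pair $(Z,V)$ takes all its values in $A$. Then $(\varepsilon Z/3,V)$ satisfies (3.1), and for this pair the event in (4.1), with $d=1$ and $a=C_1c_0$, has probability one. This is excluded. So Lemma 3.2 gives $\pi$ with $F_\pi\ge8$ on $A$.

*Step 3. The embedding.* We damp $\pi$ by a variational form of the exhaustion argument in Nikishin's factorization theorem (see [6]). Let $V_0$ minimize $F_\pi(0,V)+2L(V)$, and put

$$d\nu(\lambda)=\exp[-|\lambda|_{V_0}^2/2]\,d\pi(\lambda).$$

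Comparison with $V=0$ gives $L(V_0)\le\frac12$. Comparison with $V=V_0+zz'/t^2$ gives

$$\int\Big(1-\exp\Big[-\frac{\langle\lambda,z\rangle^2}{2t^2}\Big]\Big)d\nu(\lambda)\le\frac{2\|z\|}t.$$

Hence $\nu(|\langle\lambda,z\rangle|\ge t)\le\min(1,6\|z\|/t)$ for all $t>0$, and integration yields

$$\int|\langle\lambda,z\rangle|^{1/2}d\nu\le5\|z\|^{1/2}.$$

For a bound in the other direction, let $\|z\|=s$. The pair $(z,V_0+zz'/(4s^2))$ belongs to $A$. Writing $y=\langle\lambda,z\rangle$, we get

$$8\le\int\exp\Big[y-\frac{y^2}{8s^2}\Big]d\nu\le e+e^{2s^2}\nu(y>1).$$

So $\nu(y>1)\ge5e^{-2s^2}$. By homogeneity, for all $z$,

$$\int|\langle\lambda,z\rangle|^{1/2}d\nu\ge5e^{-2s^2}s^{-1/2}\|z\|^{1/2}.$$

Together, the two bounds give $\kappa(\Theta)\le se^{4s^2}$. □

For $\ell_p$ balls with $p<2$, the distortion $\kappa$ is unbounded, because $L_{1/2}$ has cotype 2. The following example exhibits the failure directly, and shows that it comes from using the pointwise inequality alone.

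**Example 4.4.** Let $u$ be a uniformly chosen coordinate vector of $\mathbf R^N$. Put $a^2=\frac12\log N$, $Z=\varepsilon au$ and $V=N^{-1/2}I+uu'$. We have $\cosh(at)e^{-t^2/2}\le1+\frac12a^2e^{a^2/2}t^2$ and $a^2e^{a^2/2}\le\sqrt N$. Hence

$$\mathbf E\exp[\langle\lambda,Z\rangle-|\lambda|_V^2/2]\le\exp\Big[-\frac{|\lambda|^2}{2\sqrt N}\Big]\Big(1+\frac{|\lambda|^2}{2\sqrt N}\Big)\le1,$$

so (3.1) holds. Here $\sum_jV_{jj}^2\le5$, while $\|Z\|_4=(\frac12\log N)^{1/2}$.

For sums of sub-Gaussian martingale differences with predictable weights, the Burkholder–Rosenthal inequality bounds $\mathbf E\|Z\|_4^4$ by a constant times $\mathbf E\sum_jV_{jj}^2$. That inequality thus cannot be derived from the pointwise one.

## 5 Application to auto-regression

Suppose that we observe

$$Y_i=\langle\theta_0,x_i\rangle+W_i,\qquad i=1,\dots,n,$$

where $x_i\in\mathbf R^N$ is $\mathcal F_{i-1}$-measurable and $W_i$ is $\mathcal F_i$-measurable. Assume that

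$$\mathbf E(W_i|\mathcal F_{i-1})=0,\qquad\mathbf E(\exp[W_i^2/c^2]\,|\,\mathcal F_{i-1})\le2.$$

The regressors may depend on the past in an arbitrary way.

Put $\sigma^2=8c^2$, $Z=\sigma^{-1}\sum_iW_ix_i$ and $V=\sum_ix_ix_i'$. Then (3.1) holds, by Corollary 2.3 of [20]. Let $\Theta$ be a symmetric convex body containing $\theta_0$, and let $\hat\theta_n$ be a least squares estimator over $\Theta$. Define the observed rate

$$r_n=\inf\{r>0:\ \sigma\kappa(\Theta)J_V(r)\le r^2\}.$$

**Theorem 5.1.** *Under these assumptions, for all $t\ge1$,*

$$\mathbf P\big(|\hat\theta_n-\theta_0|_V\ge C(r_n+\sigma\sqrt t)\big)\le e^{-t}.$$

*Proof.* Let $C_2\ge2$ be a constant for which Theorem 4.1 (i) holds. The vector $u=(\hat\theta_n-\theta_0)/2$ belongs to $\Theta$, and the definition of $\hat\theta_n$ gives $|u|_V^2\le\sigma\langle u,Z\rangle$.

Fix $d$, and suppose that $|u|_V\ge d\ge C_2r_n$. Then $\theta=du/|u|_V$ lies in $\Theta$, with $|\theta|_V=d$ and $\langle\theta,Z\rangle\ge d^2/\sigma$. Since $J_V(r)/r$ is non-increasing, we also have $C_2\kappa(\Theta)J_V(d)\le d^2/\sigma$. By (4.1), this event has probability at most $\exp[-d^2/(C_2\sigma^2)]$.

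Sum over $d=2^kC_2\sigma\sqrt t$, $k\ge0$. If $|u|_V\ge2C_2\max(r_n,\sigma\sqrt t)$, one of these events occurs. □

For a zonoid, $r_n$ is the rate that the entropy integral would give if the observed design had been fixed in advance. The bound involves no partition of $\Theta$ and no exceptional set of designs.

**Example 5.2.** (Smooth regression.) Let $U_i$ be a vector of lagged observations, and take the regression function

$$\sum_{j\geq 0}\sum_k2^{-j\alpha}\theta_{j,k}\psi_{j,k}(U_i),\qquad|\theta_{j,k}|\le1,$$

with finitely many terms. Assume that $|\psi_{j,k}|\le1$, and that at each point at most $B$ functions of each level $j$ are non-zero. Truncated wavelet expansions of Hölder functions of order $\alpha$ have this form. The parameter set is a cube, so $\kappa(\Theta)=1$.

Let $n_j$ be the number of functions of level $j$ that are non-zero at some $U_i$. Suppose it turns out that $n_j\le A2^{js}$ for all $j$, with $0<s<2\alpha$. Both $A$ and $s$ may depend on the data.

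Round the coefficients of these functions at levels $j\le l$ to precision $2^{-(\alpha+1)(l-j)}$, and drop the higher levels. The error at each $U_i$ is of order $2^{-l\alpha}$. Hence $H_V(\delta\sqrt n)\le\text{const.}\,A\delta^{-s/\alpha}$, and

$$\frac{r_n^2}n\le\text{const.}\Big(\frac{\sigma^2}n+\Big(\frac{A\sigma^2}n\Big)^{2\alpha/(2\alpha+s)}\Big),$$

with constants depending only on $\alpha$, $s$ and $B$. The rate is governed by the dimension $s$ of the set that the trajectory has visited. The location of that set, the number of lags and the total number of coefficients do not otherwise enter.

## Bibliography

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári: Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* **24**, 2011.

[2] I. Aharoni, B. Maurey and B.S. Mityagin: Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel Journal of Mathematics* **52** 251–265, 1985.

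[3] T.W. Anderson: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6** 170–176, 1955.

[4] S. Artstein, V. Milman and S.J. Szarek: Duality of metric entropy. *Annals of Mathematics* **159** 1313–1328, 2004.

[5] A. Beimel, K. Nissim and U. Stemmer: Characterizing the sample complexity of pure private learners. *Journal of Machine Learning Research* **20**, 2019.

[6] Y. Benyamini and J. Lindenstrauss: *Geometric Nonlinear Functional Analysis, Volume 1.* American Mathematical Society, Providence, 2000.

[7] A. Block, Y. Dagan and A. Rakhlin: Majorizing measures, sequential complexities, and online learning. *Conference on Learning Theory*, 2021.

[8] O. Catoni: *PAC-Bayesian Supervised Classification.* Institute of Mathematical Statistics, Beachwood, 2007.

[9] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy: Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

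[10] V.H. de la Peña, M.J. Klass and T.L. Lai: Theory and applications of multivariate self-normalized processes. *Stochastic Processes and their Applications* **119** 4210–4227, 2009.

[11] R.M. Dudley: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* **1** 290–330, 1967.

[12] D.J. Foster, A. Rakhlin and K. Sridharan: ZigZag: A new approach to adaptive online learning. *Conference on Learning Theory*, 2017.

[13] A.M. Garsia, E. Rodemich and H. Rumsey: A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal* **20** 565–578, 1970.

[14] M. Larsson, A. Ramdas and J. Ruf: Testing hypotheses generated by constraints. Preprint, 2025.

[15] R. Pathak and N. Zhivotovskiy: A remark on the majorizing measures theorem for general processes. arXiv:2606.03973, 2026.

[16] G. Pisier: Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

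[17] A. Rakhlin, K. Sridharan and A. Tewari: Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* **161** 111–153, 2015.

[18] M. Talagrand: Regularity of Gaussian processes. *Acta Mathematica* **159** 99–149, 1987.

[19] M. Talagrand: Sample boundedness of stochastic processes under increment conditions. *The Annals of Probability* **18** 1–49, 1990.

[20] S. van de Geer: On Hoeffding's inequality for dependent random variables. In H. Dehling, T. Mikosch and M. Sørensen (Eds.) *Empirical Process Techniques for Dependent Data.* Birkhäuser, Boston, 2002.

[21] I. Zadik: A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
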